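# Distributed Model Predictive Consensus of Linear Agents with Quadratic Costs: The Horizon Decides Whether Plan Changes Must Be Penalized

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies distributed model predictive control (DMPC) in which all agents optimize in parallel and exchange plans once per step. Stability proofs for such schemes usually restrict or penalize changes of plan. For quadratic costs, we determine when this is necessary. The agents are linear, controllable and observable. They contain the model of an unforced leader, have compact convex input sets, and use a common output metric on a graph rooted at the leader. With an infinite horizon, no penalty is needed: if no agent is exponentially unstable, consensus is global, even under delays that grow sublinearly in time. Without delays, the same holds semiglobally for long finite horizons. For a prescribed horizon $N_p$, with no delays and a feasible convergent terminal trajectory, a relative penalty $f\ge0$ guarantees consensus for all such agents and graphs if and only if $f+\sum_{k=0}^{N_p-2}\cos kx\ge0$ for all real $x$. The worst-case penalty is therefore zero for $N_p\le3$, grows linearly with $N_p$, and is zero again at $N_p=\infty$.

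## I. Introduction

In parallel, non-iterative DMPC, each agent optimizes against the plans that its neighbors announced one step earlier, while those neighbors are already changing them. Dunbar and Murray [2] controlled this mismatch with a compatibility constraint, and Keviczky *et al.* [3] gave a stability condition that bounds it. A self-deviation penalty was used for platoons in [4] and extended to wider classes of topologies in [5], [6]. Bian *et al.* [1] combined this penalty with a consensus protocol for the terminal states. They obtained consensus on graphs rooted at the leader, for small initial terminal errors and a gain chosen from the spectrum of the graph.

The proofs in [1], [5], [6] use unsquared norms and the triangle inequality. Shaham and Padır [6] report that the quadratic version works well on platoons but, to their knowledge, has not been proved stable on general topologies. Other approaches use sequential updates [7], solve a coupled problem or game at every step [8], [9], or keep the prediction mismatch in the final estimate [10]. These works leave open whether agents that simply track their neighbors' latest plans reach consensus.

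This paper answers that question for linear agents that contain the leader's model and use a common quadratic output metric (Assumptions 1 and 2). Its contributions are:

1) With an infinite horizon, an agent's revision of its plan is bounded by the revisions that it receives, up to a summable term. For agents that are not exponentially unstable, this gives global consensus under input constraints and sublinear delays (Theorem 1). Compared with [1], no self-deviation penalty, terminal gain or knowledge of the graph is needed, and the agents may be heterogeneous. For finite-energy leader maneuvers, a bound independent of the network size follows (Corollary 1).

2) For the same agents without delays, and any compact set of initial data, every sufficiently long finite horizon gives exponential consensus with no penalty (Theorem 2).

3) For each finite horizon, without delays and with a feasible convergent terminal trajectory, the least penalty that works for all agents and graphs is found exactly (Theorem 3). It is positive for $N_p\ge4$. For $N_p\ge9$, the usual weight condition is not sufficient for quadratic costs. Undirected and acyclic graphs need no penalty.

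Global consensus with bounded inputs is also attainable by exchanging observer states, see [11]. What is new here is that plain DMPC attains it, and the exact account of when it fails. The starting point is the infinite series of cost-to-go functions in [1], which we move from the Lyapunov function into the controller. We also use classical ideas from asynchronous contractions [12] and constrained infinite-horizon control [13]. Infinite horizons were used in [14] to stabilize games that are solved exactly at each step.

Section II states the problem and Section III the controller. Section IV contains the theorems and proofs, Section V specializes them to vehicles, and Section VI concludes.

*Notations:* $\mathbb F=\{1,\dots,N\}$, $|\cdot|$ is the Euclidean norm, $|u|_R^2=u^TRu$, $\rho(\cdot)$ is the spectral radius, and $\iota^2=-1$. For a sequence $y$, let $\|y\|_t^2=\sum_{k\ge t}|y(k)|^2$, $\|y\|=\|y\|_0$ and $(\mathcal Sy)(k)=y(k+1)$. The value planned at time $t$ for the absolute time $k$ is $y^t(k)$. Unspecified constants are denoted by $C$.

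## II. Problem Formulation

### A. Agent dynamics modeling

The followers $i\in\mathbb F$ and the leader obey

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\quad y_i=C_ix_i,\quad u_i(t)\in\mathbb U_i,\tag{1}$$

$$x_0(t+1)=A_0x_0(t),\quad y_0=C_0x_0,\tag{2}$$

where $x_i\in\mathbb R^{n_i}$ and all outputs have the same dimension.

*Assumption 1:* For each $i\in\mathbb F$, $(A_i,B_i)$ is controllable and $(A_i,C_i)$ is observable. The set $\mathbb U_i$ is compact and convex, with the origin in its interior. There is a matrix $\Pi_i$ with $A_i\Pi_i=\Pi_iA_0$ and $C_i\Pi_i=C_0$.

*Remark 1:* The identical agents of [1], with a common state weight $G>0$, correspond to $A_i=A$, $\Pi_i=I$ and $C_i=G^{1/2}$.

### B. Communication topology modeling

Follower $i$ gives weight $w_{ij}\ge0$ to agent $j\in\{0\}\cup\mathbb F$, where $w_{ii}=0$ and $\sum_jw_{ij}=1$. The graph has an edge from $j$ to $i$ when $w_{ij}>0$. Put $W=[w_{ij}]_{i,j\in\mathbb F}$. The weights are *uniform* if each agent weights its in-neighbors equally, as in [1]. The graph is *undirected* if $w_{ij}=a_{ij}/\sum_la_{il}$ with $a_{ij}=a_{ji}$ for $i,j\in\mathbb F$.

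*Assumption 2:* Every follower is reachable from the leader.

*Lemma 1:* Under Assumption 2, $\rho(W)<1$. There are $\theta\in(0,1)$ and positive vectors $v,\pi$ such that $Wv\le\theta v$ and $W$ has norm at most $\theta$ with respect to $|e|_\pi^2=\sum_i\pi_i|e_i|^2$. This remains true if self-loops are allowed.

*Proof:* $W$ is substochastic, and every row is connected to a row with sum below one, so $\rho(W)<1$. Take $v=(I-W)^{-1}\mathbf 1$ and $\pi^T=\mathbf 1^T(I-W)^{-1}$. Then $Wv=v-\mathbf 1$ and $\pi^TW=\pi^T-\mathbf 1^T$. The norm bound follows from $|(We)_i|^2\le\sum_jw_{ij}|e_j|^2$. ∎

Let $\tau_{ij}(t)\in\{-1,\dots,t-1\}$ be the time stamp of the newest plan of agent $j$ that agent $i$ holds at time $t$. The stamp $-1$ denotes the initial plan. Each $\tau_{ij}$ is nondecreasing, and $\tau_{ii}(t)=t-1$. This models both delays and packet drops. *No delays* means $\tau_{ij}(t)=t-1$ for all $i,j$.

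### C. Control objective formulation

Consensus means

$$\lim_{t\to\infty}\big(x_i(t)-\Pi_ix_0(t)\big)=0,\qquad i\in\mathbb F.\tag{3}$$

## III. DMPC Controller Design

### A. Open-loop optimization problem design

At time $t$, agent $i$ uses the assumed trajectories $y_j^a=y_j^{\tau_{ij}(t)}$. The leader's plan is its true output. The stage cost is the squared version of that in [1]:

$$\sum_jw_{ij}|y-y_j^a|^2+f_i|y-y_i^a|^2+|u|_{R_i}^2,\qquad f_i\ge0,\ R_i>0.\tag{4}$$

Here $f_i$ is the self-deviation weight relative to the total neighbor weight. Define $\bar w_{ij}=w_{ij}/(1+f_i)$ for $j\ne i$, $\bar w_{ii}=f_i/(1+f_i)$ and $\bar R_i=R_i/(1+f_i)$. Lemma 1 applies to $\bar W=[\bar w_{ij}]_{i,j\in\mathbb F}$. Completing the square in (4), dropping terms independent of $(y,u)$, and dividing by $1+f_i$ gives the following problem.

*Problem $\mathcal P_i(t)$:*

$$\min\ \sum_{k\ge t}\Big(\Big|y(k)-\sum_j\bar w_{ij}y_j^a(k)\Big|^2+|u(k)|_{\bar R_i}^2\Big)\tag{5}$$

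*subject to* (1), $x(t)=x_i(t)$ and, if $N_p<\infty$, one of the terminal rules below. A problem is called feasible if it has an admissible plan of finite cost.

### B. Terminal rule design

The initial plans have the form

$$y_i^{-1}(k)=C_0A_0^kc_i^{-1}+\eta_i^{-1}(k),$$

with arbitrary vectors $c_i^{-1}$ and arbitrary $\eta_i^{-1}\in\ell_2$. They need not involve any knowledge of the leader. Define

$$c_i^t=\sum_j\bar w_{ij}\,c_j^{\tau_{ij}(t)},\qquad c_0^t=x_0(0).\tag{6}$$

For $N_p=\infty$ there is no terminal constraint, and (6) only describes how the plans behave at infinity. For $N_p<\infty$ we consider two rules.

*Rule A (averaging, as in [5]):* $x(t+N_p)=\Pi_iA_0^{t+N_p}c_i^t$, and $u(k)=0$ for $k\ge t+N_p$.

*Rule B (baseline, as in [1]):* The initial plan is the output of an admissible trajectory $(x_i^b,u_i^b)$ from $x_i(0)$, with $u_i^b\in\ell_2$ and $C_ix_i^b-y_0\in\ell_2$. The constraints are $x(t+N_p)=x_i^b(t+N_p)$, and $u(k)=u_i^b(k)$ for $k\ge t+N_p$.

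Under either rule, (5) is a finite-dimensional convex program. The terminal protocol of [1] generates a baseline online whenever it is stable and its inputs respect the bounds. The two rules coincide when the initial plans end on the leader's trajectory.

### C. DMPC algorithm design

TABLE I. DMPC ALGORITHM

| At each time $t\ge0$, all followers in parallel |
|---|
| 1. Read the newest stored plans of the in-neighbors. |
| 2. Find a feasible plan $(y_i^t,u_i^t)$ whose cost is within $\varepsilon_t^2$ of the optimum of $\mathcal P_i(t)$. |
| 3. Apply $u_i^t(t)$. Send $y_i^t$, and $c_i^t$ if it is used, to the out-neighbors. |

Unless stated otherwise, $\varepsilon_t=0$. There is no compatibility constraint, and $f_i=0$ is allowed.

## IV. Closed-Loop System Analysis

Assumptions 1 and 2 are in force throughout. Subtracting the leader's motion from all states and plans, we assume $x_0(0)=0$ in the proofs.

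### A. Plan revision analysis

Fix an agent and drop its index. For $z=(y,u)$, put $\|z\|_t^2=\|y\|_t^2+\|\bar R^{1/2}u\|_t^2$. Let $\mathcal T(\xi)$ be the set of square-summable pairs $z$ generated by (1) from the state $\xi$. This set is closed and convex.

For $r\in\ell_2$, let $S(\xi,r)$ be the projection of $(r,0)$ onto $\mathcal T(\xi)$, and let $V(\xi,r)$ be the squared distance. Define $S^H$ and $V^H$ in the same way under the additional constraints $x(H)=0$ and $u(k)=0$ for $k\ge H$. Both $S$ and $S^H$ are nonexpansive in $r$, because they are projections.

*Lemma 2:* Let $\mathcal T(\xi)\ne\emptyset$.

(a) Suppose $z\in\mathcal T(\xi)$ has cost at most $V(\xi,r)+\varepsilon^2$, and let $\xi^+=A\xi+Bu(0)$. Then

$$\|z-S(\xi,r)\|\le\varepsilon,\qquad\|\mathcal Sz-S(\xi^+,\mathcal Sr)\|\le\varepsilon.$$

(b) As $H\to\infty$, $V^H(\xi,r)\downarrow V(\xi,r)$ and $S^H(\xi,r)\to S(\xi,r)$.

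Both statements also hold without input constraints.

*Proof:* (a) The projection inequality gives $\|z-(r,0)\|^2\ge V(\xi,r)+\|z-S(\xi,r)\|^2$, which is the first bound. The first step of $z$, followed by an optimal continuation, is admissible. Hence $\mathcal Sz$ has cost at most $V(\xi^+,\mathcal Sr)+\varepsilon^2$, and the second bound follows from the first.

(b) By observability, the state along $S(\xi,r)$ tends to zero. Follow this trajectory until time $H-n_i$, and then steer to the origin in $n_i$ steps. For large $H$ this is admissible, and its cost tends to $V(\xi,r)$. Now apply (a). ∎

*Lemma 3:* If $\rho(A)\le1$, then $\mathcal T(\xi)\ne\emptyset$ for every $\xi$. There are constants $C,q$ such that $\|S(\xi,0)\|\le C(1+|\xi|)^q$ and

$$\|S(\xi,r)-S(\xi',r)\|\le C(1+|\xi|+|\xi'|+\|r\|)^q\,|\xi-\xi'|^{1/2}.\tag{7}$$

*Proof:* Split $A$ into a Schur block and a block $A_c$ of size $n$ whose eigenvalues have modulus one. The corresponding pair $(A_c,B_c)$ is controllable. Put $\Gamma=(A_c^{-1})^T$. The least input energy that steers $\xi_c$ to zero in $T$ steps is $\xi_c^T\mathcal G_T^{-1}\xi_c$, where

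$$a^T\mathcal G_Ta=\sum_{k=1}^T|B_c^T\Gamma^ka|^2\ge C^{-1}\sum_{k=0}^{T-n}|\Gamma^ka|^2.$$

The inequality follows from controllability.

In a Jordan basis, each coordinate of $\Gamma^ka$ has modulus $|P(k)|$ for a polynomial $P$ of degree below $n$. Its $n$th difference with step $h$ vanishes, so $|P(0)|^2\le4^n\sum_{l=1}^n|P(lh)|^2$. Summing over $1\le h\le(T-n)/n$ gives $\mathcal G_T\ge C^{-1}TI$ for $T\ge2n$.

Thus, for some $T\le C(1+|\xi|^2)$, the least-energy input is small enough to lie in $\mathbb U$. The state is polynomially bounded in $|\xi|$ up to time $T$. With zero input afterwards, it decays exponentially. This proves the first bound.

The function $V(\cdot,r)$ is convex, and $0\le V(\xi,r)\le2V(\xi,0)+2\|r\|^2$. Its Lipschitz constant $L$ on a ball is at most its supremum on the concentric ball whose radius is larger by one. Hence $L$ is polynomially bounded. The midpoint of $z=S(\xi,r)$ and $z'=S(\xi',r)$ belongs to $\mathcal T((\xi+\xi')/2)$, so

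$$\tfrac14\|z-z'\|^2\le\tfrac12V(\xi,r)+\tfrac12V(\xi',r)-V\big(\tfrac{\xi+\xi'}2,r\big)\le\tfrac12L|\xi-\xi'|.$$

This gives (7). ∎

### B. Infinite-horizon consensus analysis

*Theorem 1:* Let $N_p=\infty$ and $\rho(A_i)\le1$ for $i=0,\dots,N$. Suppose that $\tau_{ij}(t)/t\to1$ on every edge and $\sum_t\varepsilon_t<\infty$. Then, for all $f_i\ge0$, all $R_i>0$, and all initial states and initial plans, every $\mathcal P_i(t)$ is feasible and (3) holds.

*Proof:* *Step 1: $c_i^t$ decays faster than every power of $t$.* By (6), these vectors are bounded. Take $v,\theta$ from Lemma 1 for $\bar W$, and set $m(t)=\sup_{s\ge t}\max_i|c_i^s|/v_i$. For each $\lambda\in(0,1)$, we have $\tau_{ij}(s)\ge\lambda s$ for large $s$. Hence $m(t)\le\theta m(\lambda t)$ for large $t$, and $m(t)=O(t^{-\log\theta/\log\lambda})$. The exponent $\log\theta/\log\lambda$ is arbitrarily large for $\lambda$ near one.

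*Step 2: polynomial bounds.* Define

$$\eta_i^t(k)=y_i^t(k)-C_0A_0^kc_i^t,\qquad z_i^t=(\eta_i^t,u_i^t),$$

$$\xi_i^t=x_i(t)-\Pi_iA_0^tc_i^t,\qquad r_i^t=\sum_{j\in\mathbb F}\bar w_{ij}\eta_j^{\tau_{ij}(t)}.$$

By (6) and Assumption 1, $\mathcal P_i(t)$ is the projection problem with data $(\xi_i^t,r_i^t)$, where sequences are restricted to $k\ge t$. By induction and Lemma 3, it is feasible and $z_i^t\in\ell_2$.

The inputs are bounded and $\rho(A_i)\le1$, so $x_i(t)$ and $\xi_i^t$ grow at most polynomially. Moreover,

$$\|z_i^t\|_t\le\varepsilon_t+\|S_i(\xi_i^t,0)\|+\|r_i^t\|_t,$$

and $r_i^t$ is a subconvex combination of earlier plans. Therefore $\|z_i^t\|_t$ and $\|r_i^t\|_t$ also grow at most polynomially.

*Step 3: the revisions are summable.* Put $\delta_i^0=\|\eta_i^0-\eta_i^{-1}\|$ and $\delta_i^t=\|z_i^t-z_i^{t-1}\|_t$ for $t\ge1$. Let $\hat\xi_i^t=x_i(t)-\Pi_iA_0^tc_i^{t-1}$. By Lemma 2(a), the unexecuted part of $z_i^{t-1}$ is within $\varepsilon_{t-1}$ of $S_i(\hat\xi_i^t,r_i^{t-1})$. Nonexpansiveness now gives, for $t\ge1$,

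$$\delta_i^t\le\|r_i^t-r_i^{t-1}\|_t+b_i^t,\tag{8}$$

$$b_i^t=\varepsilon_t+\varepsilon_{t-1}+\|S_i(\xi_i^t,r_i^{t-1})-S_i(\hat\xi_i^t,r_i^{t-1})\|.$$

Since $\xi_i^t-\hat\xi_i^t=\Pi_iA_0^t(c_i^{t-1}-c_i^t)$, Steps 1 and 2 and (7) show that $\sum_tb_i^t<\infty$. Also,

$$\|r_i^t-r_i^{t-1}\|_t\le\sum_{j\in\mathbb F}\bar w_{ij}\sum_{\tau_{ij}(t-1)<s\le\tau_{ij}(t)}\delta_j^s.$$

As $t$ varies, each $\delta_j^s$ is counted at most once on each edge. Hence the vector with entries $D_i(T)=\sum_{t=0}^T\delta_i^t$ satisfies

$$D(T)\le\bar WD(T)+\delta^0+\sum_{t\ge1}b^t.\tag{9}$$

Because $(I-\bar W)^{-1}$ is nonnegative, $D(T)$ is bounded in $T$.

*Step 4: convergence.* For $t\ge s\ge0$,

$$\|z_i^t\|_t\le\|z_i^s\|_t+\sum_{l>s}\delta_i^l.$$

Let $t\to\infty$ and then $s\to\infty$ to obtain $\|z_i^t\|_t\to0$. Observability gives $|\xi_i^t|\le C\|z_i^t\|_t$, and Step 1 gives $A_0^tc_i^t\to0$. Thus $x_i(t)\to0$. ∎

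*Remark 2:* For identical agents, $\rho(A)\le1$ is necessary for global consensus by any controller with bounded inputs [15]. By Lemma 2(b), positive tolerances $\varepsilon_t$ can be met by plans that satisfy Rule A with a finite horizon chosen online. Theorem 1 therefore does not require infinitely long messages, provided the initial plans are finitely described.

*Corollary 1:* Let $N_p=\infty$, with no restriction on the spectra $\rho(A_i)$ or on the delays.

(a) If $c_i^{-1}=x_0(0)$ and $\mathcal P_i(0)$ is feasible for all $i$, then every $\mathcal P_i(t)$ is feasible and (3) holds.

(b) Let all agents and initial plans start on a nominal trajectory $\bar y$ of (2). Let the leader announce maneuvers $y_0^t=\bar y+\eta_0^t$, with $\eta_0^t\in\ell_2$ and $\eta_0^{-1}=0$. Then every follower satisfies

$$\big(\|y_i-\bar y\|^2+\|\bar R_i^{1/2}u_i\|^2\big)^{1/2}\le D_0:=\sum_{t\ge0}\|\eta_0^t-\eta_0^{t-1}\|_t.\tag{10}$$

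*Proof:* In both cases $c_i^t$ is constant, the previous plan stays feasible, and $b_i^t=0$. Steps 3 and 4 prove (a).

In (b), $\delta^0=0$ and $r_i^t$ includes the leader's term. Thus (9) becomes $D(T)\le\bar WD(T)+D_0(I-\bar W)\mathbf 1$, which gives $D_i(T)\le D_0$. The executed deviation is the sum of the revisions, each supported on $k\ge t$. The triangle inequality gives (10). ∎

### C. Long-horizon consensus analysis

*Theorem 2:* Use Rule A with no delays and any $f_i\ge0$.

(a) If $\rho(A_0)\rho(\bar W)<1$, there are $N^*$ and a neighborhood of zero with the following property. For every $N_p\ge N^*$ and all initial data

$$\big(x_i(0)-\Pi_ix_0(0),\ c_i^{-1}-x_0(0),\ \eta_i^{-1}\big)_{i\in\mathbb F}$$

in that neighborhood, every $\mathcal P_i(t)$ is feasible and (3) holds exponentially.

(b) If $\rho(A_i)\le1$ for $i=0,\dots,N$, the same holds on any compact set of initial data, with $N^*$ depending on the set, the agents and the weights.

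*Proof:* Write $H=N_p$, $\zeta_i=A_0^tc_i^t$ and $Z=(\xi_i,\zeta_i,r_i)_{i\in\mathbb F}$, where $r_i$ is shifted to start at index zero. With $(\eta_i,u_i)=S_i^H(\xi_i,r_i)$, the closed loop $Z^+=\Phi_H(Z)$ is

$$\zeta^+=(\bar W\otimes A_0)\zeta,\qquad r_i^+=\sum_{j\in\mathbb F}\bar w_{ij}\mathcal S\eta_j,$$

$$\xi_i^+=A_i\xi_i+B_iu_i(0)+\Pi_i(A_0\zeta_i-\zeta_i^+).$$

After one step, every orbit is a run of the algorithm. Use the norm $\|Z\|=\max\{|(\xi,\zeta)|,\max_i\|r_i\|/v_i\}$, with $v,\theta$ from Lemma 1 for $\bar W$.

(a) Let $\Lambda_H$ be the linear map obtained by removing the input constraints. Deadbeat steering shows that the unconstrained plans satisfy $\|S_i^H(\xi,r)\|\le C|\xi|+\|r\|$ for all $H\ge n_i$. Hence the maps $\Lambda_H$ are uniformly bounded, and $\Phi_H=\Lambda_H$ on a ball independent of $H$. By Lemma 2(b), $\Lambda_H\to\Lambda_\infty$ strongly.

Steps 3 and 4 of Theorem 1 apply to $\Lambda_\infty$, because $\zeta$ decays geometrically and now $b_i^t\le C|\xi_i^t-\hat\xi_i^t|$. Thus $\Lambda_\infty^tZ\to0$ for every $Z$.

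Let $E$ be the finite-rank projection onto $(\xi,\zeta)$, and put $K_H=(I-E)\Lambda_H(I-E)$. Nonexpansiveness gives $\|K_H\|\le\theta$. By induction on $T$,

$$\Lambda_H^T(I-E)=K_H^T+\sum_{l=0}^{T-1}\Lambda_H^{T-1-l}E\Lambda_H(I-E)K_H^l.$$

With $a_s^H=\|\Lambda_H^sE\|$, it follows that

$$\|\Lambda_H^T\|\le a_T^H+\theta^T+C\sum_{l=0}^{T-1}a_{T-1-l}^H\theta^l.\tag{11}$$

Since $E$ has finite rank, $a_s^\infty\to0$ as $s\to\infty$, and $a_s^H\to a_s^\infty$ for each fixed $s$. Choose $T$ so that the right side of (11) is below $1/2$ for $H=\infty$. It is then below $1/2$ for all large $H$. So these maps $\Lambda_H$ are uniformly exponentially stable. Orbits from a smaller open ball $\mathbb B$, independent of $H$, never activate the constraints. This proves (a).

(b) We first show that $Z_H\to Z$ implies that $\Phi_H(Z_H)$ is defined for large $H$ and tends to $\Phi_\infty(Z)$. By nonexpansiveness, the references $r_i$ may be held fixed. For large $H$, the convex functions $V_i^H(\cdot,r_i)$ are finite at the vertices of a simplex around $\xi_i$, and hence on that simplex. They converge pointwise to $V_i(\cdot,r_i)$, and therefore uniformly near $\xi_i$ [16, Thm. 10.8]. Lemma 2(a) and (7) give the claim.

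If (b) failed, there would be horizons $H\to\infty$ and failing initial points $Z_H\to Z$ in the compact set. By the proof of Theorem 1, $\Phi_\infty^T(Z)\in\mathbb B$ for some $T$. Then $\Phi_H^T(Z_H)$ is defined and lies in $\mathbb B$ for large $H$, contradicting the proof of (a). ∎

*Remark 3:* For unstable agents, the condition in [1] involves the product of all unstable eigenvalues. Part (a) involves only the largest one.

### D. Prescribed-horizon consensus analysis

For $2\le N_p<\infty$, define

$$f^*(N_p)=\max\Big\{0,\ -\min_{x\in\mathbb R}\sum_{k=0}^{N_p-2}\cos kx\Big\}.\tag{12}$$

*Theorem 3:* Use Rule B with no delays and $2\le N_p<\infty$. Every $\mathcal P_i(t)$ is feasible, and the following hold.

(a) If $f_i\ge f^*(N_p)$ for all $i$, then (3) holds.

(b) If the graph is undirected or acyclic, then (3) holds for all $f_i\ge0$.

(c) If $0\le f<f^*(N_p)$, there is a system with $f_i=f$ for which (3) fails. It has identical Schur-stable matrices $(A,B,C)$, agent-dependent box input sets, uniform weights, and initial plans that end on the leader's trajectory.

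Put $M=N_p-1$. The output planned for a given time can be revised exactly $M$ times. For vectors $\Delta_1,\dots,\Delta_M$ in a finite-dimensional Hilbert space, let $d_s=\sum_{l\le s}\Delta_l$, $d_0=0$, and

$$Q_W=\sum_{s=1}^M\Big(\operatorname{Re}\langle d_s-Wd_{s-1},\Delta_s\rangle+f|\Delta_s|^2\Big).$$

*Lemma 4:* Let $\|W\|\le\theta$ with $0<\theta<1$, and let $f\ge0$. Then $Q_W\ge\frac{1-\theta}2|d_M|^2$ in each of three cases: (i) $f\ge f^*(N_p)$; (ii) $W$ is self-adjoint; (iii) $\theta\le1/M$.

*Proof:* The form is affine in $W$, and

$$Q_0=(f+\tfrac12)\sum_s|\Delta_s|^2+\tfrac12|d_M|^2.$$

In case (iii), $|Q_W-Q_0|\le\frac{\theta M}2\sum_s|\Delta_s|^2$, which suffices. In the other cases, $Q_W=\theta Q_{W/\theta}+(1-\theta)Q_0$, so it is enough to show $Q_{W/\theta}\ge0$.

In case (ii), diagonalize $W/\theta$. Its eigenvalues lie in $[-1,1]$, and both $Q_1=(1+f)\sum_s|\Delta_s|^2$ and $Q_{-1}=f\sum_s|\Delta_s|^2+|d_M|^2$ are nonnegative.

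In case (i), complexify the space. By the singular value decomposition, a contraction is the mean of two unitary matrices. Diagonalizing these reduces the claim to a scalar $\sigma$ with $|\sigma|=1$. The Hermitian matrix of $Q_\sigma$ has $1+f$ on its diagonal, $\alpha=(1-\sigma)/2$ everywhere below it, and $\bar\alpha$ everywhere above it.

Let $e^{\iota Mx}=-\sigma$. Then $\bar\alpha=e^{-\iota Mx}\alpha$, so $(e^{\iota sx})_{s=1}^M$ is an eigenvector with eigenvalue

$$1+f+\alpha\sum_{k=1}^{M-1}e^{-\iota kx}=f+\sum_{k=0}^{M-1}\cos kx\ge0.$$

The $M$ choices of $x$ modulo $2\pi$ give a basis of eigenvectors. ∎

*Proof of Theorem 3:* Under Rule B, the previous plan is always feasible. Extend each plan to $k<t$ by the executed values, and let $y^t$ be the stacked follower plans. The revision $\Delta^t=y^t-y^{t-1}$ is supported on $t+1\le k\le t+M$.

(a), (b) Apply the first-order optimality condition for (4) in the direction of the previous plan. Using $2a^TR(a-b)\ge|a|_R^2-|b|_R^2$, we get

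$$\langle y_i^t-(Wy^{t-1})_i,\Delta_i^t\rangle+f_i\|\Delta_i^t\|^2+\tfrac12\big(\|R_i^{1/2}u_i^t\|^2-\|R_i^{1/2}u_i^{t-1}\|^2\big)\le0,\tag{13}$$

where $u_i^{-1}=u_i^b$.

Choose positive weights $\pi_i$ as follows. For (a), use Lemma 1. For an undirected graph, take $\pi_i=\sum_la_{il}$, which makes $W$ self-adjoint with norm $\rho(W)<1$. For an acyclic graph, let $\pi_i$ decrease rapidly along a topological order, which makes the norm of $W$ less than $1/M$. In each case Lemma 4 applies with $f=\min_if_i$. Put $\gamma=(1-\theta)/2$.

Multiply (13) by $\pi_i$, and sum over $i$ and $0\le t\le T$. Group the output terms by the absolute time $k$. The revisions of $y(k)$ occur at $t=k-M,\dots,k-1$. Those outside $[0,T]$ are counted as zero. Their sum is $d_M=y^T(k)-y^{-1}(k)$, and their contribution is at least

$$Q_W+\langle(I-W)y^{-1}(k),d_M\rangle_\pi\ge\tfrac\gamma2|d_M|_\pi^2-\tfrac2\gamma|y^{-1}(k)|_\pi^2.$$

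The input terms telescope. Hence

$$\sum_i\pi_i\Big(\tfrac\gamma2\|y_i^T-y_i^{-1}\|^2+\tfrac12\|R_i^{1/2}u_i^T\|^2\Big)\le\sum_i\pi_i\Big(\tfrac2\gamma\|y_i^{-1}\|^2+\tfrac12\|R_i^{1/2}u_i^b\|^2\Big).$$

The right side is finite and independent of $T$. Plan $T$ agrees with the closed loop up to time $T$, so the closed-loop outputs and inputs are square summable. Observability gives (3).

(c) Choose a rational multiple $x$ of $2\pi$ with $f+\sum_{k=0}^{M-1}\cos kx<0$. Put $\sigma=-e^{\iota Mx}$ and $h_s=e^{-\iota sx}$. Choose $p\ge3$ with $\sigma^p=1$.

Arrange the followers in $p$ groups of size $L$, indexed by $g\in\mathbb Z_p$. Each member of group $g$ listens, with uniform weights, to the leader and to all of group $g+1$. Put $\kappa=L/(L+1)$.

Every agent has $p$ inputs $u^{(l)}$, $l\in\mathbb Z_p$, and its state consists of its last $M$ input vectors. This system is controllable and nilpotent. Identifying $\mathbb C$ with $\mathbb R^2$, take as output $\epsilon$ times the state, together with the signal

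$$\sum_{l\in\mathbb Z_p}\sum_{s=1}^M\sigma^lh_s\,u^{(l)}(k-s).$$

Let $R_i=\epsilon I$. In group $g$, impose $|u^{(g)}|\le1$ and $|u^{(l)}|\le\epsilon$ for $l\ne g$. The leader rests at zero. Initially, the stored inputs of group $g$ have $u^{(g)}=1$ and all other coordinates zero. The baseline input is zero, so the baseline reaches the origin in $M$ steps.

The terminal constraint forces $u(t+1)=\dots=u(t+M)=0$. Only $u(t)$ is free. Suppose that, in every group $g$, $u^{(g)}=1$ at all times before $t$. Put $Y_s=\sum_{l=s+1}^Mh_l$. For a member of group $g$ that chooses $u^{(g)}(t)=a$, the complex signals at time $t+s$ are, up to $O(\epsilon)$:

- $\sigma^g(ah_s+Y_s)$ in its new plan;
- $\sigma^gY_s$ in its previous plan;
- $\kappa\sigma^{g+1}Y_s$ in the weighted average of its neighbors' plans.

Half the derivative of the summed cost (4) with respect to $a$ is therefore

$$(1+f)Ma+\operatorname{Re}\big[(1-\kappa\sigma)\Omega\big]+O(\epsilon),\qquad\Omega=\sum_{s=1}^M\bar h_sY_s=\sum_{k=1}^{M-1}(M-k)e^{-\iota kx}.\tag{14}$$

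The error term is uniform in $t$ and over the input set. Since $-\sigma\Omega=\sum_{k=1}^{M-1}ke^{\iota kx}$, the main term of (14) at $a=\kappa=1$ equals

$$M\Big(f+\sum_{k=0}^{M-1}\cos kx\Big)<0.$$

Take $L$ large and then $\epsilon$ small. Then (14) is negative on the whole input set, and the optimum has $a=1$. By induction, $u^{(g)}(t)=1$ for all $t$, so (3) fails. ∎

*Remark 4:* The sum in (12) equals

$$\frac12+\frac{\sin((2N_p-3)x/2)}{2\sin(x/2)}.$$

Thus $f^*(2)=f^*(3)=0$ and $f^*(4)=1/8$. Taking $x=3\pi/(2N_p-3)$ shows that, for $N_p\ge4$,

$$f^*(N_p)>0,\qquad\frac{2N_p-3}{3\pi}-\frac12\le f^*(N_p)\le N_p-3,$$

where the upper bound is immediate from (12). Together with Theorem 1 and Corollary 1(a), this shows that the horizons $N_p\ge2$ that never need a penalty are exactly $2$, $3$ and $\infty$.

For $N_p\ge9$ we have $f^*(N_p)>1$. The example with $f=1$ then fails although it satisfies $f_i\ge\sum_jw_{ji}$, the condition that is sufficient for unsquared norms [6].

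*Remark 5:* With an infinite horizon, an agent has no reason to revise its plan unless a neighbor has done so, which is the content of (8). A receding terminal constraint gives it a new reason at every step, and the resulting revisions can sustain one another around a directed cycle. Theorems 2 and 3 are consistent because the failing system in Theorem 3(c) depends on the horizon.

## V. Applications to Multi-vehicle Cooperation

The results are specialized here to the two models in [1]. No simulations are reported.

### A. Application 1: cooperative diving of underwater vehicles

The linearized diving model consists of a depth integrator and a damped pitch mode. For a sampling period that preserves controllability, Assumption 1 holds and $\rho(A)=1$. Theorem 1 gives consensus of this model from all initial states and on every rooted graph, for any stern-deflection bounds that contain zero in their interior.

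### B. Application 2: platoon control

Consider sampled position–velocity–acceleration models with different driveline lags and a constant-speed leader. After the constant spacing offsets are removed, Assumption 1 holds with $\Pi_i=[I_2\ \ 0]^T$ and $C_i=G^{1/2}$. Theorems 1 and 2 therefore cover heterogeneous lags, which [1] examined by simulation.

Predecessor-following graphs are acyclic and bidirectional graphs are undirected. Under Rule B, Theorem 3(b) shows that they need no penalty at any horizon.

For $N_p=\infty$, Corollary 1(b) gives a form of string stability. If the leader announces a single maneuver of finite energy, no follower's deviation energy exceeds that of the maneuver, regardless of platoon length, saturation and delays. This bound does not cover a permanent change of speed.

## VI. Conclusion

For linear agents that contain the leader's model and use a common quadratic output metric, parallel updates alone do not make a compatibility constraint or a self-deviation penalty necessary. With an infinite horizon, tracking the neighbors' latest plans gives global consensus of agents that are not exponentially unstable, under sublinear delays. Without delays, long finite horizons do so semiglobally. For a prescribed horizon with a convergent baseline and no delays, the exact worst-case penalty is (12).

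The analysis does not cover nonlinear agents, coupled constraints, persistent disturbances or time-varying weights. The horizon $N^*$ in Theorem 2 is not explicit.
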